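# The Freshness Price of MVCC Verification in Hyperledger Fabric Blockchain-enabled Monitoring Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A Hyperledger Fabric (HLF) ledger holds a monitored status in two places. The key-value *state* accepts only updates that pass the multi-version concurrency control (MVCC) verification, while the block *log* also keeps the rejected ones. In this paper, we ask how much the age of information (AoI) $\Delta$ of a key's state can exceed the AoI $\Delta_0$ of the log. On every sample path, the ratio of the averages is at most 3. We find the best constant for each spread of latencies, and it is the golden ratio when the latency is constant. We also give a sharp sample-path bound on the AoI violation probability. For Poisson updates with independent and identically distributed (i.i.d.) latencies and no batching, we prove $\mathbb P[\Delta>2v]\le\mathbb P[\Delta_0>v]^2$, which has the exact high-rate exponent for Gamma latencies. Under the same assumptions, MVCC raises the target AoI attainable with violation probability $\varepsilon\le1/2$ by a factor of at most $2-\varepsilon$, and this factor is best possible.

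## I. Introduction

Monitoring applications such as fire alarms need records that are both trustworthy and recent. A permissioned blockchain such as HLF [3] provides the first property. The second is measured by the AoI, the time since the freshest available update was generated [2]. The two interact, because HLF protects consistency by rejecting any update whose key was rewritten while the update was in progress.

The AoI of HLF has been studied in [1], [4], [5]. In [4], the effects of block size and timeout on the average AoI are examined. In [1], Kim, Lee, Park, and Lee derive the AoI violation probability of an HLF-enabled monitoring network (HeMN) with Poisson updates and Gamma latencies. In [5], that analysis is extended to the average and peak AoI. However, these works evaluate the AoI with MVCC in place and do not isolate the part that MVCC causes.

Conflicts have also been studied directly. In [6], transactions are reordered to reduce rejections, and in [7], the causes of rejection are classified and measured. In [8], two shared-memory synchronization primitives are compared by AoI under exponential assumptions. Without conflicts, independent latencies give an infinite-server queue, whose AoI is known [9], [10]. To our knowledge, no sharp bound relates the AoI with MVCC to the AoI without it. The rejection rate gives no such bound, since a frequently sampling source can lose almost every update and still be fresh.

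In this paper, we use the fact that HLF keeps rejected transactions in its blocks [3]. The conflict-free AoI can therefore be read from the same sample path as the actual AoI, and we compare the two. Our main contributions are as follows:

1. For arbitrary arrivals and latencies, we find the best constant comparing the average AoIs, as a function of the latency spread (Theorem 1), and the best multiplier comparing the violation probabilities (Theorem 2).
2. For Poisson arrivals and i.i.d. delays, we show that doubling the target AoI and adding one block interval at least squares the violation probability (Theorem 3). Without batching and with Gamma latencies, this bound has the exact high-rate exponent, and random sharding of the key does not improve it (Corollary 1).
3. In the same model without batching, we show that the worst-case price in target AoI is exactly $2-\varepsilon$ at every violation level $\varepsilon\le1/2$ (Theorem 4).

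## II. HLF Transaction Flow

In this section, we recall the three phases of a transaction [1], [3]. As in [1], each update reads and writes the key of its source.

*1) Endorsing Phase:* The transaction is simulated, and the current version number of the key is recorded in it.

*2) Ordering Phase:* Transactions are placed in one sequence, the *ledger order*, which is cut into blocks.

*3) Validation Phase:* Peers process each block in ledger order. A transaction whose recorded version is still current passes the MVCC verification. It overwrites the state and raises the version number, and we call it *effective*. Every other transaction stays in the log but leaves the state unchanged.

## III. State and Log AoI in the Monitoring Network

### A. System Model

We follow one key. Packet $i$ arrives at the base station and reads the key version at time $A_i\ge0$. It is committed to the log at time $C_i>A_i$, so its consensus latency is $C_i-A_i$. Commit times are nondecreasing in ledger order, and each bounded interval contains finitely many of them. The key is initialized with a fresh value at time 0. A packet is effective if and only if every effective packet before it in ledger order was committed by time $A_i$.

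The *state AoI* and the *log AoI* are
$$
\Delta(t)=t-\max\{A_i: C_i\le t,\ i\text{ effective}\},\qquad
\Delta_0(t)=t-\max\{A_i: C_i\le t\},
$$
where $\max\emptyset=0$. For given commit times, no validation rule achieves an AoI below $\Delta_0$. We omit the constant transmission latency of [1], which adds equally to both AoIs and only lowers their ratios.

In the *Poisson model*, arrivals form a Poisson process of rate $\rho$. Packet $i$ becomes ready at time $A_i+D_i$, where the delays $D_i>0$ are i.i.d. with distribution function $F$ and independent of the arrivals. The ledger order is the order of the ready times. Each packet is committed at the first block instant at or after its ready time. The block instants are deterministic, start at 0, and are at most $\tau$ apart. The case $\tau=0$ means no batching, that is, $C_i=A_i+D_i$. Define
$$
h(t)=\rho F(t),\quad \Lambda(t)=\int_0^t h(u)\,du,\quad S(t)=e^{-\Lambda(t)},\quad R(x)=\int_x^\infty S(t)\,dt,\quad m=R(0),
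$$
with $\Lambda(t)=0$ for $t\le0$. The function $\Lambda$ is convex and unbounded, so $m<\infty$.

For $x\ge0$, the number of packets with $[A_i,A_i+D_i]\subset[x,y]$ is Poisson with mean $\Lambda(y-x)$. For $\tau=0$ and $t>v$, this gives the known infinite-server law $\mathbb P[\Delta_0(t)>v]=S(v)$ (cf. [10]).

### B. Analysis of Effective Packets

Let $U_k$ and $X_k^*$ be the commit time and the consensus latency of the $k$th effective packet. Set $U_0=X_0^*=0$ and $T_k=U_k-U_{k-1}$. The first lemma identifies MVCC with the classical earliest-finish rule for selecting disjoint intervals [11].

**Lemma 1.** *The $k$th effective packet is the first in ledger order among those with $A_i\ge U_{k-1}$. Hence $X_k^*\le T_k$, and for $U_{k-1}\le t<U_k$,*
$$
\Delta(t)=X^*_{k-1}+t-U_{k-1},\qquad \Delta_0(t)\ge t-U_{k-1}. \tag{1}
$$

*Proof.* A packet with $A_i\ge U_{k-1}$ has $C_i>U_{k-1}$, so it follows the $(k-1)$th effective packet in ledger order. Until the next effective packet is found, a packet passes exactly when $A_i\ge U_{k-1}$. This proves the first claim. In particular, no packet with $A_i\ge U_{k-1}$ is committed before $U_k$, which gives (1). ∎

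The next lemma combines the renewal structure of greedy selection among Poisson intervals (cf. [12]) with the sample-path method of [13].

**Lemma 2.** *In the Poisson model with $\tau=0$, the long-run law of $\Delta$ is that of $X^*+B$. Here $X^*$ and $B$ are independent, $B$ has density $S/m$ on $[0,\infty)$, and*
$$
\mathbb P[X^*\in dx]=\rho R(x)F(dx),\qquad \mathbb P[X^*\le x]=1-S(x)+h(x)R(x). \tag{2}
$$

*Proof.* Each $U_{k-1}$ is a stopping time for the arrivals marked with their delays. The packets arriving from then on form an independent copy of the marked process, so by Lemma 1 the pairs $(T_k,X_k^*)$ are i.i.d.

The points $(A_i+D_i,D_i)$ form a Poisson process with intensity $\rho\mathbf 1\{x\le t\}\,dt\,F(dx)$, and $(T_1,X_1^*)$ is the point with the smallest first coordinate. Its law is $\rho S(t)\mathbf 1\{x\le t\}\,dt\,F(dx)$. Integration gives (2) and $\mathbb P[T_1>t]=S(t)$.

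By (1), the time in $[U_{k-1},U_k)$ during which $\Delta>v$ is
$$
\big(T_k-(v-X^*_{k-1})^+\big)^+. \tag{3}
$$
For $k\ge2$ these terms are stationary and one-dependent, with mean $\mathbb E[R((v-X^*)^+)]$. By the law of large numbers, the long-run fraction of violation time is this mean divided by $m$, which equals $\mathbb P[X^*+B>v]$. Since $T_1$ has a density, the key renewal theorem shows that this is also the limit of $\mathbb P[\Delta(t)>v]$. ∎

When $\tau=0$, we write $\Delta$ and $\Delta_0$ without a time argument for the long-run laws.

## IV. AoI Analysis of MVCC Verification

### A. Arbitrary Sample Paths

In this subsection, we make no probabilistic assumption. The results therefore cover queueing at the peers, correlated latencies, and every rule for cutting blocks.

**Theorem 1.** *Suppose that all consensus latencies lie in $[a,b]$ with $0<a\le b<\infty$, and let $r=b/a$. Then, for every $n$,*
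$$
\int_0^{U_n}\Delta(t)\,dt\le\kappa(r)\int_0^{U_n}\Delta_0(t)\,dt,\qquad
\kappa(r)=\begin{cases}\dfrac{1+\sqrt{1+4r^2}}{2}, & 1\le r\le\sqrt2,\\[2mm] \dfrac{3r^2}{r^2+1}, & r\ge\sqrt2.\end{cases}
$$
*The constant is best possible for each $r$, even if packets are committed in arrival order. Without latency bounds, the best constant is 3.*

*Proof.* Write $\kappa=\kappa(r)$ and $c=\kappa-1$. For $k\ge2$, we have $\Delta_0(t)\ge\max\{a,t-U_{k-1}\}$ on $[U_{k-1},U_k)$, and $T_k\ge a$. Together with (1), this gives
$$
2\int_0^{U_n}\Delta=\sum_{k=1}^nT_k^2+\sum_{k=2}^n2X^*_{k-1}T_k,\qquad
2\int_0^{U_n}\Delta_0\ge\sum_{k=1}^nT_k^2+(n-1)a^2 .
$$
It suffices to prove
$$
\sum_{k=2}^n2X^*_{k-1}T_k\le c\sum_{k=1}^nT_k^2+(n-1)\kappa a^2. \tag{4}
$$
If $r\le\sqrt2$, then $c\kappa=r^2$, so
$$
2X^*_{k-1}T_k\le2bT_k\le cT_k^2+b^2/c=cT_k^2+\kappa a^2 .
$$
If $r\ge\sqrt2$, then $1\le c<2$ and $(2-c)b^2=\kappa a^2$. Since $X^*_{k-1}\le\min\{T_{k-1},b\}$,
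$$
2X^*_{k-1}T_k\le T_k^2+(X^*_{k-1})^2\le T_k^2+(c-1)T_{k-1}^2+\kappa a^2 .
$$
Summing over $k$ gives (4) in both cases. Only finitely many packets are committed by $U_n$, and $\kappa<3$, so the factor 3 holds on every path.

For sharpness, fix a period $\theta\ge b$ and an integer $N\ge2$. For each $k\ge1$, send one packet of latency $b$ at time $k\theta-b$. Also send packets of latency $a$ at the times $k\theta-ja/N$, for $1\le j<N$. Commits occur in arrival order. The first packet of each group is committed at $k\theta$ and invalidates the rest of its group. Hence, for $0<u<\theta$,
$$
\Delta(k\theta+u)=b+u,\qquad \Delta_0(k\theta+u)\to\max\{a,u\}\quad(N\to\infty). \tag{5}
$$
The ratio of the long-run averages tends to $(\theta^2+2b\theta)/(\theta^2+a^2)$. This equals $\kappa$ for $\theta=b/c$ when $r\le\sqrt2$, where $c\le1$, and for $\theta=b$ when $r\ge\sqrt2$. Finally, $\kappa(r)\to3$ as $r\to\infty$. ∎

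Ordinary batching approaches the factor 3. If many updates enter each block and the block is committed at once, the state receives the oldest update while the log contains the newest.

Let $P_n(w)$ be the fraction of $[0,U_n)$ on which $\Delta>w$, and let $P_{0,n}(v)$ be the fraction on which $\Delta_0>v$.

**Theorem 2.** *On every sample path, for every $n$ and all $w\ge2v>0$,*
$$
P_n(w)\le\frac{w}{w-v}\,P_{0,n}(v).
$$
*The multiplier is best possible. For $w<2v$, no finite multiplier exists.*

*Proof.* By (3), the time in $[U_{k-1},U_k)$ with $\Delta>w$ is at most $(T_k-v)^++f(X^*_{k-1})$, where $f(x)=(v-(w-x)^+)^+$. The function $f$ vanishes for $x\le w-v$, rises linearly to $v$ at $x=w$, and is constant afterwards. Since $w-v\ge v$,
$$
f(x)\le\frac{v}{w-v}(x-v)^+ .
$$
Using $X^*_{k-1}\le T_{k-1}$ and $X_0^*=0$, the total time with $\Delta>w$ is at most $\frac{w}{w-v}\sum_{k\le n}(T_k-v)^+$. By (1), the time with $\Delta_0>v$ is at least $\sum_{k\le n}(T_k-v)^+$. This proves the inequality.

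In (5), take $a<v$ and $\theta=b=w$. The two long-run fractions tend to $1$ and $(w-v)/w$, so the multiplier is sharp. If $w<2v$, take $\theta=a=b\in(w/2,v)$ and $N$ large. Then $\Delta_0$ never exceeds $v$, while $\Delta>w$ for a positive fraction of the time. ∎

### B. Poisson Updates

Theorem 2 allows the violation probability to double when the target is doubled. In the Poisson model, it is squared instead. The reason is that the past can place at most one effective commit inside a given time window, and the state is stale only if both sides of that commit are empty.

**Theorem 3.** *In the Poisson model, for every $F$, $\rho$, $v>0$ and $t>2v+\tau$,*
$$
\mathbb P[\Delta(t)>2v+\tau]\le\mathbb P[\Delta_0(t)>v]^2. \tag{6}
$$
*In particular, $\mathbb P[\Delta>2v]\le S(v)^2$ when $\tau=0$.*

*Proof.* Let $t'$ be the last block instant not after $t$, with $t'=t$ if $\tau=0$, and let $\varphi=t-t'\le\tau$. The packets committed by $t$ are those ready by $t'$, so $\mathbb P[\Delta_0(t)>v]=S(v-\varphi)$.

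Let $s=t-2v-\tau$, so that $s<t'$. Call a packet *old* if $A_i<s$ and *new* otherwise. Run the MVCC verification on the old packets alone. Let $j$ be the last effective packet of this run and $V$ its ready time, with $V=0$ if there are no old packets. Packet $j$ is committed by $V+\tau$. Every other effective packet of this run is committed by $A_j<s$. Set
$$
u=\min\{\max\{V,s\},t'\},
$$
which depends only on the old packets.

Suppose that $\Delta(t)>2v+\tau$. Then no new packet committed by $t$ is effective, so up to time $t$ the effective packets are those of the old-only run. This excludes two kinds of new packets.

- If $[A_i,A_i+D_i]\subset[s,u)$, then packet $i$ precedes $j$ in ledger order. All effective packets before it were committed before $s$, so it would be effective.
- If $[A_i,A_i+D_i]\subset[u+\tau,t']$, then $u<t'$ and hence $V\le u$. All effective old packets are committed by $V+\tau\le A_i$, so it would be effective.

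Either kind of packet would be committed by $t$, a contradiction. The two kinds occupy disjoint regions of the marked Poisson process of new packets, which is independent of $u$. Therefore
$$
\mathbb P[\Delta(t)>2v+\tau]\le\mathbb E\big[S(u-s)\,S(t'-u-\tau)\big]
\overset{(a)}{\le}S(v-\varphi/2)^2\le S(v-\varphi)^2,
$$
where $(a)$ uses the convexity of $\Lambda$ and $t'-s-\tau=2v-\varphi$. ∎

If the block instants are random but independent of the packets, (6) holds conditionally on them. It then holds unconditionally with the square removed.

A natural way to reduce conflicts is to spread the updates over $K$ keys and read the freshest of them. The next result shows that Theorem 3 has the right exponent, and that random sharding does not change it.

**Corollary 1.** *In the Poisson model with $\tau=0$, let each packet choose one of $K\ge1$ keys independently and uniformly, and let $\Delta^{(K)}$ be the smallest of the $K$ state AoIs. Let $v>0$ satisfy $F(v+\delta)>F(v)$ for all $\delta>0$, as holds for every Gamma latency. Then, for each fixed $K$,*
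$$
\lim_{\rho\to\infty}-\frac1\rho\ln\mathbb P[\Delta^{(K)}>2v]=2\int_0^vF(x)\,dx .
$$

*Proof.* Let $K=1$. Theorem 3 shows that the exponent is at least the stated value. Since $h\le\rho$, we have $R(x)\ge S(x)/\rho$. Lemma 2 then gives
$$
\mathbb P[\Delta>2v]\ge\mathbb P[v<X^*\le v+\delta]\,\mathbb P[B>v]\ge\frac{F(v+\delta)-F(v)}{\rho m}\,S(v+\delta)S(v).
$$
As $m$ is nonincreasing in $\rho$, letting $\rho\to\infty$ and then $\delta\to0$ proves the claim. For general $K$, the keys evolve independently with rate $\rho/K$ each, so the exponent is $K$ times $\frac2K\int_0^vF$. ∎

For comparison, the exponent of the log at the same target $2v$ is $\int_0^{2v}F$.

We now fix the violation probability and compare the attainable targets. For $\tau=0$, define
$$
v(\varepsilon)=\inf\{v:\mathbb P[\Delta>v]\le\varepsilon\},\qquad v_0(\varepsilon)=\inf\{v:\mathbb P[\Delta_0>v]\le\varepsilon\}.
$$
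Theorem 3 gives $v(\varepsilon)\le2v_0(\sqrt\varepsilon)\le 2v_0(\varepsilon)$ for all $\varepsilon\in(0,1)$. From the median upwards, we can determine the exact price.

**Theorem 4.** *In the Poisson model with $\tau=0$, for every $0<\varepsilon\le1/2$,*
$$
\sup_{\rho,F}\frac{v(\varepsilon)}{v_0(\varepsilon)}=2-\varepsilon .
$$

*Proof.* Take a constant delay $d$ and let $\rho\to\infty$. Then $v_0(\varepsilon)\to d$, and by Lemma 2 the law of $\Delta$ tends to the uniform law on $[d,2d]$. Hence the supremum is at least $2-\varepsilon$.

For the upper bound, rescale time so that $v_0(\varepsilon)=1$, that is, $S(1)=\varepsilon$. Put
$$
p=1-\varepsilon,\quad w=1+p,\quad \ell=\Lambda(1)=\ln(1/\varepsilon),\quad L=\Lambda(p),\quad \sigma=e^{-L},\quad \eta=h(1).
$$
We must show that $\mathbb P[\Delta\le w]\ge p$. If $\Lambda(w/2)\ge\ell/2$, this follows from Theorem 3. So assume $\Lambda(w/2)<\ell/2$. Since $p\le w/2=1-\varepsilon/2$, convexity gives
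$$
\eta\ge\frac{\ell-\Lambda(w/2)}{\varepsilon/2}\ge\frac{\ell}{\varepsilon},\qquad
L\le\frac{2p}{w}\Lambda(w/2)\le\frac{p\ell}{w}. \tag{7}
$$

First, we remove $B$. Its density is nonincreasing, so $\mathbb P[B\le u]\ge\min\{u^+,1\}\,\mathbb P[B\le1]$. Also $\Lambda(t)\le\ell t$ on $[0,1]$, so $\int_0^1S\ge p/\ell$ and $\mathbb P[B\le1]\ge p/(p+\ell R(1))$. By Lemma 2,
$$
\mathbb P[\Delta\le w]\ge\frac{p\,\mathbb E[\min\{(w-X^*)^+,1\}]}{p+\ell R(1)}
=\frac{p\int_p^w\mathbb P[X^*\le x]\,dx}{p+\ell R(1)}.
$$
It therefore suffices to prove
$$
I:=\int_p^w\mathbb P[X^*\le x]\,dx-p-\ell R(1)\ge0 .
$$

Next, we rewrite $I$. By Fubini's theorem,
$$
\int_p^wh(x)R(x)\,dx=\int_p^\infty S(t)\big(\Lambda(\min\{t,w\})-L\big)\,dt .
$$
Let $g(y)=e^{-y}(1+L-y)$. Substituting (2) and splitting the integrals at $1$ and $w$ gives
$$
I=\varepsilon-\int_p^1g(\Lambda(t))\,dt-\varepsilon\int_1^wg(\Lambda(t)-\ell)\,dt+\big(\Lambda(w)-\ell-L\big)R(w). \tag{8}
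$$
The last term is nonnegative, because a convex function vanishing at 0 satisfies $\Lambda(1+p)\ge\Lambda(1)+\Lambda(p)$.

The function $g$ has antiderivative $(y-L)e^{-y}$. Its positive part is nonincreasing and vanishes beyond $1+L$, and $g\le\sigma$ on $[L,\infty)$. Since $h\le\eta$ on $[p,1]$,
$$
\int_p^1\big(\sigma-g(\Lambda(t))\big)\,dt\ge\frac1\eta\int_L^\ell(\sigma-g(y))\,dy=\frac{(\sigma-\varepsilon)(\ell-L)}{\eta}. \tag{9}
$$
Since $\Lambda(t)-\ell\ge\eta(t-1)$ for $t\ge1$,
$$
\int_1^wg(\Lambda(t)-\ell)\,dt\le\frac1\eta\int_0^{1+L}g(y)\,dy=\frac{L+\sigma/e}{\eta}. \tag{10}
$$
Using (9) and (10) in (8), we obtain
$$
\eta I\ge\eta\varepsilon(1-\sigma)+(\sigma-\varepsilon)(\ell-L)-\varepsilon L-\frac{\varepsilon\sigma}{e}
\overset{(a)}{\ge}p\ell-e^{-L}\Big(L+\frac\varepsilon e\Big),
$$
where $(a)$ uses $\eta\varepsilon\ge\ell$ from (7).

Finally, $\varepsilon\le1/2$ gives $\varepsilon/e<0.184$ and $p\ell\ge\frac12\ln2>0.346$. By (7), it also gives $p\ell\ge\frac32L$.

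- If $L\le1/4$, then $e^{-L}(L+0.184)$ is at most its value at $L=1/4$, which is below $0.339$.
- If $L\ge1/4$, then $e^{-L}(L+0.184)\le1.736\,e^{-1/4}L<1.36L$.

In both cases $I\ge0$. ∎

Some restriction on $\varepsilon$ is needed. Let delay $0.9$ occur at rate $\lambda=10\ln\frac32$, and let delay $4/3$ occur at a rate tending to infinity. Then $v_0(2/3)=1$. With $q=1-(2/3)^{13/3}$, Lemma 2 gives
$$
\mathbb P[\Delta\le4/3]\to\frac{13q/30}{0.9+q/\lambda}\approx0.325<\frac13 .
$$
Thus the ratio can exceed $2-\varepsilon$ at $\varepsilon=2/3$.

We close by relating these results to [1]. There, the first packet to arrive after an update is taken to be the next effective one, as happens when packets do not overtake each other. If every packet draws an independent latency, overtaking can occur, and Lemma 2 gives the exact law.

Let $D\sim F$ have finite mean, and let $T_{\rm int}$ be an independent exponential variable of rate $\rho$. Put $\tilde S(u)=\mathbb P[D+T_{\rm int}>u]$. With zero transmission latency, the quantity evaluated in [1, Theorem 1] is $\mathbb P[D+\tilde B>v]$, where $\tilde B$ is independent of $D$ and has density proportional to $\tilde S$.

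**Proposition 1.** *In the Poisson model with $\tau=0$ and $\mathbb E[D]<\infty$, we have $\mathbb P[\Delta>v]\le\mathbb P[D+\tilde B>v]$ for all $v$.*

*Proof.* By (2), $X^*$ has a nonincreasing density with respect to $F$, so it is stochastically smaller than $D$. Almost everywhere,
$$
-\tilde S'=\rho\big(\tilde S-(1-F)\big)\le\rho F\tilde S .
$$
Hence $\tilde S/S$ is nondecreasing, and $B$ is stochastically smaller than $\tilde B$. The claim follows from Lemma 2. ∎

The formula of [1] therefore remains a valid guarantee under overtaking. However, it never falls below $\mathbb P[D>v]$, whereas for Gamma latencies the true probability decays exponentially in $\rho$.

## V. Numerical Results

In this section, we evaluate the closed-form bounds. No new measurements are reported.

For latency spreads $r=1,\sqrt2,2,3$, Theorem 1 gives $\kappa(r)=1.618,\ 2,\ 2.4,\ 2.7$. Thus, a threefold spread already permits most of the worst-case loss.

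For the Poisson model, we take $\tau=0$ and a Gamma latency with shape 6 and rate $2.45\ \mathrm{s}^{-1}$. This rounds the fit $(5.94,2.45)$ in [1, Table I]. Then $\Lambda(t)=(\rho/2.45)\,\mathbb E[(N-6)^+]$, where $N$ is Poisson with mean $2.45t$.

**Table I. Violation probabilities for a target AoI of 4 s, excluding transmission latency**

| $\rho$ (s$^{-1}$) | Formula of [1] | State bound $S(2)^2$ | Log, $S(4)$ |
|---|---|---|---|
| 6 | 0.45 | 0.11 | $6.7\times10^{-5}$ |
| 9 | 0.44 | 0.035 | $5.5\times10^{-7}$ |
| 15 | 0.43 | 0.0038 | $3.7\times10^{-11}$ |

With independent latencies, Theorem 3 gives a much stronger guarantee than the formula of [1], and the guarantee improves with the update rate. The measurements in [1] agree with the formula of [1], which suggests that overtaking was rare on that testbed. For such a system, Theorems 1 and 2 are the applicable results.

## VI. Conclusion

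In this paper, we have measured the freshness lost to MVCC by comparing the state and the log of the same ledger. On arbitrary sample paths, the worst-case factor in average AoI ranges from the golden ratio to 3 according to the latency spread. For Poisson updates with i.i.d. latencies and no batching, doubling the target at least squares the violation probability. In that model, the worst-case price in target AoI at level $\varepsilon\le1/2$ is exactly $2-\varepsilon$. The exact price for $\varepsilon>1/2$, and its counterpart for periodic or general renewal sampling, remain open.
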